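# Contraction of Fully-actuated Mechanical port-Hamiltonian Systems under Arbitrary External Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a tracking controller can make a mechanical system itself contracting, rather than an auxiliary virtual system, under unmeasured forces of arbitrary size. The systems are fully actuated, with configuration space $\mathbb R^n$ and a bounded, uniformly positive definite inertia matrix. For smooth, globally defined static feedback, each of three goals is attainable if and only if the inertia matrix is a Hessian: contraction in a force-independent Finsler metric, finite incremental gain from force to position, and entrainment to all periodic forces that survives small errors in the potential energy. For a generic inertia matrix with $n\ge2$, every time-invariant or periodic feedback of this kind admits a periodic force with an exponentially unstable periodic response. For references with bounded position and velocity, one controller state removes the obstruction on a globally absorbing set. The results are applied to a SCARA robot.

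**Keywords:** Trajectory tracking control, port-Hamiltonian systems, contraction, incremental gain, entrainment, sliding manifold

## 1. Introduction

Trajectory tracking for fully-actuated mechanical systems is well understood in the absence of external forces. Solutions are available in the Euler–Lagrange formalism (Slotine and Li, 1987) and in the port-Hamiltonian (pH) framework (Fujimoto et al., 2003). With external forces, one wants the closed loop to behave like a stable linear system. It should forget its initial state, depend in a Lipschitz way on the force, and settle on a single periodic motion when the force is periodic. Contraction (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014) is the usual route to these properties.

Reyes-Báez, van der Schaft and Jayawardhana (2016) note the difficulty of making a mechanical pH system incrementally passive by control. Their sliding-manifold controller relies instead on partial contraction (Wang and Slotine, 2005): what contracts is a virtual system, whose inertia matrix is evaluated along the actual trajectory. This gives convergence to the reference, but it does not compare two forced trajectories. It leaves open whether a better controller could dispense with the virtual system.

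Sufficient conditions for contraction of pH systems are given in Yaghmaei and Yazdanpanah (2017) and Barabanov et al. (2019). Shima and Bullo (2026) give an exact condition for constant structure matrices and a constant metric common to a class of Hamiltonians. For general systems, the requirement that the input vector fields be Killing fields of a metric appears in differential passivity (van der Schaft, 2013, where Hessian metrics are also used for gradient systems) and in the strong conditions for control contraction metrics (Manchester and Slotine, 2017).

Two works are closest to ours. Yi et al. (2020) show that conditions of this strong type are necessary when a common, quadratically bounded incremental Lyapunov function exists. Duvall and Sontag (2023) show that a metric valid for all additive inputs on the full state must be constant, and they construct a globally exponentially stable system that does not entrain. These results constrain an unknown metric or concern a given vector field. They do not tell which mechanical plants admit a suitable controller.

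In this paper we answer that question for configuration space $\mathbb R^n$, uniformly bounded and positive definite inertia, and forces with no a priori bound.

- Smooth, globally defined static feedback can achieve contraction, finite incremental gain, or robust entrainment exactly when Arimoto's skew-symmetric Coriolis matrix vanishes. This means that the inertia matrix is a Hessian, and the closed loop can then be made linear (Theorem 1).
- Under an explicit generic condition, no time-invariant or periodic static feedback entrains, even with an exact model (Theorem 2). Thus the redesign of Sontag (1989), which turns a stabilizing feedback into an input-to-state stabilizing one, has no counterpart for entrainment.
- The restriction to static feedback is essential: a sliding manifold with a dynamic slope works for every such inertia matrix (Proposition 3).

The idea is that the force can drive the system around a loop in arbitrarily short time. Position variations are then multiplied by a holonomy matrix that depends only on the inertia. Each property in Theorem 1 forces these matrices to be bounded, and a global rigidity argument shows that they are bounded only for Hessian inertia.

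## 2. Preliminaries

### 2.1 Mechanical port-Hamiltonian systems

All data are smooth, and joint angles are regarded as real numbers. With $x=(q,p)\in\mathbb R^{2n}$, consider

$$
\dot q=N(q)p,\qquad \dot p=-\frac{\partial H}{\partial q}-D(q)N(q)p+G(q)u+d, \tag{1}
$$

where $N=M^{-1}$, $H=\frac12p^\top Np+V(q)$, the matrix $G$ is invertible, and $d(t)$ is an unmeasured generalized force. Throughout,

$$
\underline m I\le M(q)=M(q)^\top\le\overline m I,\qquad \underline m>0. \tag{2}
$$

The skew-symmetric matrix of Arimoto (1996) is

$$
S_{ij}(q,\dot q)=\frac12\sum_k\dot q_k\Big(\frac{\partial M_{ik}}{\partial q_j}-\frac{\partial M_{jk}}{\partial q_i}\Big).
$$

It vanishes identically if and only if the forms $\omega_k=\sum_jM_{kj}\,\mathrm dq_j$ are closed. Since $M$ is symmetric, this is equivalent to $M=\nabla^2\varphi$ for some function $\varphi$.

A *static feedback* is a smooth map $u=k(t,x)$ defined for all $t\ge0$ and all $x$. It gives a closed loop

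$$
\dot q=X_p(q):=N(q)p,\qquad \dot p=F(t,q,p)+d. \tag{3}
$$

Put $A_p=\partial X_p/\partial q$, which is linear in $p$. The variational system is

$$
\delta\dot x=\mathcal A(t,q,p)\,\delta x+\begin{bmatrix}0\\ \delta d\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}A_p&N\\ \partial_qF&\partial_pF\end{bmatrix}. \tag{4}
$$

### 2.2 Contraction, incremental gain and entrainment

**Definition 1.** The closed loop is *non-expanding* if there is a continuous function $\mathcal V(t,x,\delta x)$, positive for $\delta x\ne0$ and positively homogeneous of some degree $k>0$ in $\delta x$, that is nonincreasing along (3)–(4) with $\delta d=0$, for every smooth force $d$.

No rate and no uniform bound on $\mathcal V$ are required. Contraction in a force-independent Finsler metric implies this property. So does differential passivity with such a storage function, for any output.

**Definition 2.** The closed loop has *finite incremental gain* if there are an initial state $x_0$, an exponent $r\in[1,\infty]$ and a constant $C$ such that

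$$
\|q-q'\|_{L_r[0,\tau]}\le C\|d-d'\|_{L_r[0,\tau]}
$$

for all $\tau$ and all pairs of solutions on $[0,\tau]$ that start at $x_0$ and have smooth forces $d,d'$.

**Definition 3.** A $T$-periodic closed loop, possibly time-invariant, *entrains* if, for each smooth force whose period is a multiple of $T$, all solutions exist on $[0,\infty)$ and converge to one periodic solution. It *entrains robustly* if, for some $\varepsilon>0$, this remains true with the same controller when $V$ is replaced by $V+W$, for every smooth compactly supported $W$ with $\|W\|_{C^2}\le\varepsilon$.

We use two classical facts.

**Lemma 1.** If a periodic solution has a Floquet multiplier of modulus greater than one, the initial states whose solutions converge to it form a null set.

Indeed, these states lie in the countably many preimages, under the period map, of a local center-stable manifold of positive codimension (Shub, 1987, Theorem III.7).

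**Lemma 2.** A semigroup of invertible complex matrices is bounded if it is irreducible (has no nontrivial common invariant subspace) and all its elements have spectral radius at most one.

Indeed, by Burnside's theorem the semigroup contains a basis $\{\Phi_i\}$ of the full matrix algebra, and the coordinates $\operatorname{tr}(\Phi\Phi_i)$ are bounded on it (see Radjavi and Rosenthal, 2000).

### 2.3 Paths and holonomy

A *path* is a continuous, piecewise smooth curve $c$ in $\mathbb R^n$, defined on a compact time interval. Its momentum is $p=M(c)\dot c$. Let $\Phi_c$ be the transition matrix of $\mathcal A(t,c,p)$ over that interval.

**Remark 1.** Every smooth path solves (3) for the force $d=\dot p-F$. Any path can be reparametrized to pause briefly at its corners and ends. This gives smooth paths on the same interval, constant near both ends, whose velocities converge boundedly and almost everywhere to the original one. Their transition matrices therefore converge, uniformly in time. If $F$ is $T$-periodic and $c$ is a loop on $[0,kT]$, it follows that $\Phi_c$ is a limit of monodromy matrices of periodic solutions with smooth periodic forces.

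The *transport* $P_c$ is the transition matrix of

$$
\dot v=A_p(c)\,v,\qquad p=M(c)\dot c. \tag{5}
$$

It depends only on $M$. Since (5) is linear in $\dot c$, transport is unchanged by reparametrization and is inverted by reversing the path. The transports around loops at a point $q_0$ form the *holonomy group* at $q_0$. Liouville's formula gives

$$
\det P_c=\exp\int_c\theta,\qquad
\theta=-\sum_{i,j,k}N_{ij}\frac{\partial M_{ik}}{\partial q_j}\,\mathrm dq_k. \tag{6}
$$

## 3. Trajectory tracking controllers under external forces

*Control objective:* Given a smooth reference $x_d=(q_d,p_d)$ with $p_d=M(q_d)\dot q_d$, find a controller that tracks it when $d=0$ and has the properties of Section 2.2.

### 3.1 A rigidity property of the inertia matrix

**Proposition 1.** Under (2), if the holonomy group at some point $q_0$ is bounded, then $S\equiv0$.

*Proof:* A bounded matrix group preserves an inner product. Transporting it from $q_0$ gives a smooth Riemannian metric on $\mathbb R^n$ that is preserved by all transports. We do not know that it is equivalent to the Euclidean metric.

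Each field $X_p$ is bounded, hence complete. Along its integral curves, transport is the differential of its flow, so this flow consists of isometries. The isometries form a Lie group, and each is determined by its value and differential at one point (Kobayashi, 1972). Thus the $n$-dimensional space $\mathfrak m=\{X_p:p\in\mathbb R^n\}$ generates a finite-dimensional Lie algebra $\mathfrak g$ of complete Killing fields.

Every element $h$ of the corresponding connected group is a finite composition of flows of the $X_p$ (Jurdjevic and Sussmann, 1972). Hence

$$
\|h\|:=\sup_q|h(q)-q|<\infty .
$$

Let $\mathfrak k=\{Y\in\mathfrak g:Y(q_0)=0\}$, so that $\mathfrak g=\mathfrak m\oplus\mathfrak k$ as vector spaces. We show in three steps that $\mathfrak g$ is abelian.

*Step 1: no nonzero $Y\in\mathfrak g$ has a periodic flow.* This is an averaging argument in the spirit of Newman (1931). The function $t\mapsto\|\exp tY\|$ is finite, even, subadditive and lower semicontinuous. By Baire's theorem it is bounded on some interval, and hence on every bounded interval.

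Suppose the flow has period $\tau$, and put

$$
a(q)=\frac1\tau\int_0^\tau(\exp tY)(q)\,dt .
$$

The map $a$ is smooth and $a-\mathrm{id}$ is bounded, so $a$ is onto by Brouwer's theorem. On the other hand, $(\partial a/\partial q)Y=0$, and a nonzero Killing field vanishes on no open set. So $\det(\partial a/\partial q)\equiv0$, and the image of $a$ is null by Sard's theorem. This is a contradiction.

*Step 2: every solvable subalgebra $\mathfrak b\subset\mathfrak g$ satisfies*

$$
\dim[\mathfrak b,\mathfrak b]\le\dim\mathfrak k. \tag{7}
$$

The connected group $B$ of $\mathfrak b$ is solvable. It therefore has a left-invariant mean on the space of all bounded functions. For $h\in B$, let $\rho(h)\in\mathbb R^n$ be the mean of the bounded function $b\mapsto hb(q_0)-b(q_0)$. Left invariance gives $\rho(h_1h_2)=\rho(h_1)+\rho(h_2)$.

If $X_p\in[\mathfrak b,\mathfrak b]$, then $\exp X_p$ lies in the commutator subgroup of $B$, so $\rho(\exp X_p)=0$. But (2) gives

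$$
p^\top\big((\exp X_p)(q)-q\big)\ge|p|^2/\overline m\qquad\text{for all }q.
$$

Taking the mean yields $p=0$. Thus $\mathfrak m\cap[\mathfrak b,\mathfrak b]=0$, which proves (7).

*Step 3: a dimension count.* All one-parameter subgroups of the simply connected group $SU(2)$ are periodic. By Step 1, $\mathfrak g$ therefore contains no copy of $\mathfrak{su}(2)$. This has two consequences.

First, $\mathfrak k$ is abelian. Indeed, linearization at $q_0$ embeds it in $\mathfrak{so}(n)$, and every nonabelian subalgebra of $\mathfrak{so}(n)$ contains $\mathfrak{su}(2)$.

Second, in a Levi decomposition $\mathfrak g=\mathfrak r\oplus\mathfrak s$ with radical $\mathfrak r$, we have $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)^\ell$ for some $\ell\ge0$. Indeed, every other real simple Lie algebra has a nonabelian maximal compact subalgebra.

Put $\mathfrak n=[\mathfrak g,\mathfrak r]$, so that $[\mathfrak g,\mathfrak g]=\mathfrak n\oplus\mathfrak s$. Let $\mathfrak b_0\subset\mathfrak s$ be the sum of the upper triangular subalgebras, and let $\mathfrak b=\mathfrak r\oplus\mathfrak b_0$, which is solvable. A vector of the $\mathfrak s$-module $\mathfrak r^*$ annihilated by $\mathfrak b_0$ is a highest weight vector of weight zero, so it is annihilated by $\mathfrak s$. Hence $[\mathfrak b_0,\mathfrak r]=[\mathfrak s,\mathfrak r]$ and $[\mathfrak b,\mathfrak b]=\mathfrak n\oplus[\mathfrak b_0,\mathfrak b_0]$. By (7),

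$$
\dim\mathfrak n+\ell\le\dim\mathfrak k. \tag{8}
$$

The linearizations of the fields in $\mathfrak k$ are commuting skew-adjoint maps. So there are $r$ mutually orthogonal invariant planes, each rotated by some element of $\mathfrak k$, whose common orthogonal complement is annihilated. The angular velocities define an injective linear map $\mathfrak k\to\mathbb R^r$.

The sum of the planes is the set of values at $q_0$ of the fields in $[\mathfrak k,\mathfrak g]$. The abelian algebra $\mathfrak k$ projects to at most a line in each factor $\mathfrak{sl}_2(\mathbb R)$, so $[\mathfrak k,\mathfrak g]$ projects to at most a plane. Therefore

$$
2r\le\dim[\mathfrak k,\mathfrak g]\le\dim\mathfrak n+2\ell\le2\dim\mathfrak k,
$$

and $\mathfrak k\to\mathbb R^r$ is onto. If $r>0$, take $Y\in\mathfrak k$ with all angular velocities equal to one. Then $\exp2\pi Y$ fixes $q_0$ with identity differential, so it is the identity, contrary to Step 1. Thus $\mathfrak k=0$, and (8) gives $[\mathfrak g,\mathfrak g]=0$.

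Finally, the forms $\omega_k$ are dual to the commuting frame $X_{e_1},\dots,X_{e_n}$. They are therefore closed, and $S\equiv0$. ∎

The next result links the holonomy to an arbitrary closed loop. It needs no growth condition on $F$.

**Proposition 2.** Consider (3), a point $q_0$ and times $t_0<t_1$. Suppose that for each compact $K\subset\mathbb R^n$ there is $C_K$ such that $\|\Phi_c\|\le C_K$ for all paths $c$ on $[t_0,t]$ with $t\le t_1$, $c(t_0)=q_0$ and $c(t)\in K$. Then $S\equiv0$.

*Proof:* Traverse a loop $\gamma$ at $q_0$ during $[t_0,t_0+h]$, and solve (4) with $\delta d=0$ and $\delta x(t_0)=(v,0)$. Taking $K$ to be the image of $\gamma$ bounds $\delta p$ independently of $h$. The transports along subarcs of $\gamma$ are also bounded independently of $h$. Variation of constants in $\delta\dot q=A_p\delta q+N\delta p$ gives

$$
\delta q(t_0+h)=P_\gamma v+O(h).
$$

Letting $h\to0$ gives $\|P_\gamma\|\le C_{\{q_0\}}$ for every loop $\gamma$, and Proposition 1 applies. ∎

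### 3.2 Static controllers

Suppose first that $M=\nabla^2\varphi$. By (2), $y=\nabla\varphi(q)$ is a bi-Lipschitz diffeomorphism of $\mathbb R^n$, and $\dot y=p$. Define

$$
\tilde y=y(q)-y(q_d),\qquad p_r=p_d-\tilde y,\qquad\sigma=p-p_r .
$$

Since $\dot p_r=\dot p_d-p+p_d$, the law

$$
Gu=\frac{\partial H}{\partial q}+DNp+\dot p_r-\tilde y-\sigma \tag{9}
$$

is a static feedback. It linearizes the system without rescaling the input, as in Brockett (1978). The main result says that the control objective can be met by static feedback only in this situation.

**Theorem 1.** For system (1) under (2), the following are equivalent.

1. $S\equiv0$; that is, $M$ is a Hessian.
2. Some static feedback makes the closed loop non-expanding.
3. Some static feedback gives finite incremental gain.
4. Some periodic or time-invariant static feedback entrains robustly.

When they hold, (9) tracks any smooth reference globally and exponentially for $d=0$. Its closed loop is contracting for all forces, and incrementally strictly passive from $d$ to $\sigma$.

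*Proof:*

*(1 ⇒ 2, 3, 4, and the last assertions.)* In the coordinates $\tilde x=(\tilde y,\sigma)$, the law (9) gives the linear pH system

$$
\dot{\tilde x}=\begin{bmatrix}-I&I\\-I&-I\end{bmatrix}\tilde x+\begin{bmatrix}0\\ I\end{bmatrix}d .
$$

Writing $\Delta$ for the difference between two solutions, we get

$$
\frac{d}{dt}\,\frac12|\Delta\tilde x|^2=-|\Delta\tilde x|^2+\Delta\sigma^\top\Delta d. \tag{10}
$$

The change of coordinates is bi-Lipschitz uniformly in $t$ and sends $x_d$ to $0$. This proves items 2 and 3 and the last assertions.

A potential error $W$ with $\|\nabla^2W\|\le\underline m$ adds at most $|\Delta\sigma||\Delta\tilde y|\le\frac12|\Delta\tilde x|^2$ to (10). For a periodic reference and force, the period map is then a contraction of $\mathbb R^{2n}$. This proves item 4.

*(2 ⇒ 1.)* Let $c$ be a smooth path on $[0,t]$, $t\le1$, that starts at $q_0$ and is constant near both ends. Then

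$$
\mathcal V\big(t,(c(t),0),\Phi_cv\big)\le\mathcal V\big(0,(q_0,0),v\big).
$$

By compactness and homogeneity, $\mathcal V(t,(q,0),v)\ge a_K|v|^k$ for $(t,q)\in[0,1]\times K$, with $a_K>0$. This bounds $\Phi_c$ when $c(t)\in K$. Remark 1 extends the bound to all paths, and Proposition 2 applies.

*(3 ⇒ 1.)* Fix a smooth path on $[0,1]$ with initial state $x_0$ that rests at a point $q_0$ near $t=1$. Along any smooth continuation, differentiating the gain inequality with respect to the force gives $\|\delta q\|_{L_r}\le C\|\delta d\|_{L_r}$ whenever $\delta x(0)=0$.

Every $v\in\mathbb R^{2n}$ equals $\delta x(1)$ for some smooth $\delta d$ supported in $(0,1)$. To see this, take the unforced solution of (4) ending at $v$, and multiply its position part by a cutoff equal to $0$ near $t=0$ and to $1$ near $t=1$. Then define $\delta p$ and $\delta d$ by (4).

Doing this for a basis, we obtain $C'$ such that

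$$
\|\delta q\|_{L_r[1,\tau]}\le C'|\delta x(1)|
$$

for all unforced solutions of (4) along all smooth continuations. By Remark 1 the same holds along all paths leaving $q_0$ at time $1$.

Now follow a path $c$ on $[1,t]$, with $t\le2$ and $c(t)\in K$, and then rest at $c(t)$ until time $t+1$. At rest, $\delta\dot q=N\delta p$, so $\delta q$ vanishes on $[t,t+1]$ only if $\delta x(t)=0$. Compactness gives $\|\delta q\|_{L_r[t,t+1]}\ge a_K|\delta x(t)|$ with $a_K>0$. Hence $\|\Phi_c\|\le C'/a_K$, and Proposition 2 applies.

*(4 ⇒ 1.)* Choose a smooth compactly supported $W$ with $\|W\|_{C^2}\le\varepsilon$ and $\nabla^2W(0)=0$, whose Hessians at finitely many points $b_i$ span the symmetric matrices. For $0<\mu\le1$, the function $W_\mu(q)=\mu^2W(q/\mu)$ is an admissible potential error.

Let $\Sigma_\mu$ be the semigroup of matrices $\Phi_c$ of the loop perturbed by $W_\mu$, where $c$ ranges over loops at $0$ on intervals $[0,kT]$. By Lemma 1 and Remark 1, its elements have spectral radius at most one. We claim that some $\Sigma_\mu$ is irreducible on $\mathbb C^{2n}$.

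Otherwise, along a sequence $\mu\to0$, invariant subspaces converge to a subspace $E$ with $0<\dim E<2n$. Let $b$ be a loop at $0$ on $[0,T]$. Along the path $\mu b$, the coefficient matrix of the perturbed variational system converges uniformly to

$$
\mathcal A(t,0,0)-\Lambda\big(\nabla^2W(b(t))\big),\qquad
\Lambda(Q):=\begin{bmatrix}0&0\\Q&0\end{bmatrix},
$$

where $\mathcal A$ belongs to the unperturbed system. So the transition matrix of this limit over $[0,T]$ preserves $E$. By approximation, the same holds for the step function $b$ equal to $b_i$ on $[s,s+h]$ and to $0$ elsewhere.

Let $\Psi$ be the transition matrix of $\mathcal A(t,0,0)$. Evaluating and differentiating at $h=0$ gives

$$
\Psi(T,0)E=E,\qquad \Psi(T,s)\,\Lambda\big(\nabla^2W(b_i)\big)\,\Psi(s,0)E\subset E .
$$

Thus $E(s)=\Psi(s,0)E$ is invariant under $\Lambda(Q)$ for every complex symmetric $Q$ and every $s\in(0,T)$.

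Take $0\ne\xi\in E$. Since $\delta\dot q=N(0)\delta p$, the position part of $\Psi(s,0)\xi$ is nonzero on some open interval. A nonzero vector can be mapped to any vector by a complex symmetric matrix, so $E(s)\supset\{0\}\times\mathbb C^n$ on this interval. Differentiating $\Psi(0,s)(0,v)\in E$ in $s$ gives $\mathcal A(s,0,0)(0,v)\in E(s)$. The position part of this vector is $N(0)v$, which is arbitrary. Hence $E(s)=\mathbb C^{2n}$, a contradiction.

By Lemma 2, some $\Sigma_\mu$ is therefore bounded. A path on $[0,t]$, $t\le T/2$, from $0$ to a point of $K$ can be closed by a straight return on $[t,T]$. The inverse transition matrices of these returns are bounded by compactness. So Proposition 2 applies to the perturbed closed loop, which has the form (3). ∎

**Remark 2.** Proposition 1 also applies to the strong conditions of Manchester and Slotine (2017), with the generalized force as input and a time-invariant metric. They require the dual metric to be independent of $p$, and its position block $Q(q)$ to satisfy

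$$
-\partial_qQ\cdot X_p+A_pQ+QA_p^\top+(\text{terms independent of }p)<0
$$

for all $p$. The part linear in $p$ must vanish, so transport preserves the metric $Q^{-1}$. These conditions can therefore hold globally only if $S\equiv0$.

**Remark 3.** The word "robustly" cannot be removed from item 4. Let $M=\operatorname{diag}(1,m(q_1))$ with $m$ nonconstant, so that $S\not\equiv0$. Choose the feedback for which $\sigma=p+q$ obeys $\dot\sigma=-\sigma+d$. Then $\dot q_1=\sigma_1-q_1$ and $\dot q_2=(\sigma_2-q_2)/m(q_1)$, and this cascade entrains.

Such examples are exceptional. Generically, even an exact model does not help.

**Theorem 2.** Suppose an open ball $U\subset\mathbb R^n$ contains a loop whose transport has an eigenvalue off the unit circle. By (6), this holds whenever $\theta$ is not closed on $U$. Consider any $T$-periodic static feedback and any $\lambda>0$. Then there are a smooth force and a solution, both $kT$-periodic for some integer $k\ge1$, such that

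1. the configuration $q(t)$ stays in $U$;
2. the solution has a Floquet exponent with real part greater than $\lambda$.

In particular, the closed loop does not entrain.

*Proof:* The last assertion follows from Lemma 1. Suppose there is no such solution, and let $q_0$ be the base point of the given loop. By Remark 1, all elements of the semigroup

$$
\Sigma=\{e^{-\lambda kT}\Phi_c:\ c\text{ a loop in }U\text{ at }q_0\text{ on }[0,kT],\ k\ge1\}
$$

have spectral radius at most one. Decompose $\mathbb C^{2n}$ so that $\Sigma$ is block upper triangular with irreducible diagonal blocks. These diagonal blocks are bounded by Lemma 2. Let $E_j$ be the sum of the first $j$ summands, with $E_0=0$.

*Step 1: a triangular frame.* For $0<t<T$ and $q\in U$, let $\Xi(t,q)$ and $R(t,q)$ be the transition matrices along the straight paths from $(0,q_0)$ to $(t,q)$ and from $(t,q)$ to $(T,q_0)$. They are smooth in $(t,q)$. For any path $c$ in $U$ from $(0,q_0)$ to $(t,q)$,

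$$
\Xi^{-1}\Phi_c=(R\Xi)^{-1}(R\Phi_c),\qquad R\Xi,\ R\Phi_c\in e^{\lambda T}\Sigma. \tag{11}
$$

This matrix is thus block upper triangular. Its diagonal blocks are bounded independently of $c$, locally uniformly in $(t,q)$.

The substitution $\delta x=\Xi\nu$ turns the unforced system (4) into $\dot\nu=B_p(t,q)\nu$. Every triple $(t,q,p)$ occurs on such a path, so $B_p$ is block upper triangular. If $Y$ and $Z$ are the position and momentum rows of $\Xi$, the first row of (4) reads

$$
\partial_tY+\partial_qY\cdot X_p+YB_p=A_pY+NZ. \tag{12}
$$

*Step 2: a flag preserved by transport.* Put $\mathcal D_j(t,q)=Y(t,q)E_j$. These spaces increase from $0$ to $\mathbb C^n$. Subtracting from (12) its value at $p=0$ gives

$$
\partial_qY\cdot X_p+Y(B_p-B_0)=A_pY .
$$

Freeze $t$ and take a path $q(s)$ in $U$. The equation $d\nu/ds=(B_p-B_0)\nu$ preserves $E_j$, and by the last identity $Y\nu$ solves (5). Hence transport preserves the family $\mathcal D_j(t,\cdot)$ for each fixed $t$.

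Choose $t_0\in(0,T)$ maximizing $\sum_j\dim\mathcal D_j(t,q_0)$. Ranks are lower semicontinuous, so each of these dimensions is constant near $t_0$. The orthogonal projector $\Pi_j(t)$ with kernel $\mathcal D_j(t,q_0)$ is then smooth near $t_0$.

*Step 3: fast loops.* Fix a vector $\nu_0$ in the $j$th summand and any loop $\gamma$ in $U$ at $q_0$. Rest at $q_0$ until $t_0$, and traverse $\gamma$ during $[t_0,t_0+h]$. Let $\nu(t)$, in the $j$th summand, solve the $j$th diagonal block of $\dot\nu=B_p\nu$ with $\nu(t_0)=\nu_0$. The resting path is straight, so (11) gives, for small $h$,

$$
|\nu(t)|\le C_\gamma|\nu_0|,\qquad|\nu(t_0+h)|\le C_0|\nu_0|.
$$

Neither constant depends on $h$, and $C_0$ does not depend on $\gamma$.

Since $\dot\nu-B_p\nu\in E_{j-1}$, identity (12) shows that $v=Y\nu$ satisfies

$$
\dot v-A_pv-NZ\nu\in\mathcal D_{j-1}(t,q(t)).
$$

Let $P(t)$ be the transport along the part of $\gamma$ traversed by time $t$, and put $\hat v=P^{-1}v$. By Step 2,

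$$
\frac{d}{dt}\big(\Pi_{j-1}\hat v\big)=\dot\Pi_{j-1}\hat v+\Pi_{j-1}P^{-1}NZ\nu .
$$

The right side is bounded independently of $h$. Let $h\to0$ along a sequence for which $\nu(t_0+h)$ has a limit $\nu_1$. With $Y_0=Y(t_0,q_0)$, we obtain

$$
P_\gamma Y_0\nu_0\equiv Y_0\nu_1\pmod{\mathcal D_{j-1}(t_0,q_0)},\qquad|\nu_1|\le C_0|\nu_0| .
$$

The classes of the vectors $Y_0\nu_0$ fill the quotient $\mathcal D_j/\mathcal D_{j-1}$ at $(t_0,q_0)$. So the matrices $P_\gamma$ act on every quotient as a bounded group. All their eigenvalues therefore have modulus one, contrary to the hypothesis. ∎

**Remark 4.** For $n\ge2$, the exterior derivative of $\theta$ at a given point is a rational function of the 2-jet of $M$ there. It is not identically zero, as the example of Section 4 shows after adjusting its constant block. The hypothesis of Theorem 2 thus holds on a $C^2$-open and dense set of inertia matrices. The destabilizing force depends on the controller and may be large. Designs for a known force bound are not excluded.

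### 3.3 A controller with one state

We now let the slope of the sliding manifold vary. Dynamic gains have a long history (see, for example, Praly, 2003). The update below is chosen to make the closed loop a cascade.

Let $q_d$ and $\dot q_d$ be bounded, and put $\tilde q=q-q_d$. Choose $L$ such that $\|A_p(q)\|\le L|p|$ whenever $|q-q_d(t)|\le1$ for some $t$, and take $\kappa\ge\max\{2,\,2L,\,6/\underline m\}$. The controller has a scalar state $\zeta>0$:

$$
\begin{aligned}
p_r&=M(q)\big(\dot q_d-\tilde q/\zeta\big),\qquad \sigma=p-p_r,\qquad w=\kappa\sqrt{1+|\sigma|^2},\\
\dot\zeta&=1/\zeta-w,\qquad Gu=\frac{\partial H}{\partial q}+DNp+\dot p_r-\sigma .
\end{aligned}\tag{13}
$$

Here $\dot p_r$ is a known function of $(t,q,p,\zeta)$, so $d$ is not used. Put $\eta=e^\zeta\tilde q$ and $\Omega=\{0<\zeta\le1,\ |\eta|\le1\}$.

**Proposition 3.** Consider (1) under (2), in closed loop with (13), with continuous forces. Then:

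1. Every solution exists for all $t\ge0$ and enters the forward invariant set $\Omega$ in finite time. If $d=0$, then $x-x_d\to0$ exponentially.
2. For two solutions in $\Omega$, the distance
$$\varrho=\max\Big\{|\Delta\sigma|,\ \frac{|\Delta\zeta|}{2\kappa},\ \frac{|\Delta\eta|}{12\kappa}\Big\}$$
satisfies $D^+\varrho\le-\varrho/2+|\Delta d|$, where $D^+$ is the upper Dini derivative. From any initial state in $\Omega$, the incremental gain from $d$ to $q$ is at most $28\kappa$ in every $L_r$.
3. If $q_d$ is periodic, the closed loop entrains robustly.

*Proof:* Substitution gives

$$
\dot\sigma=-\sigma+d,\qquad\dot\zeta=1/\zeta-w,\qquad\dot\eta=-w\eta+f,
$$

where $f=e^\zeta N(q_d+e^{-\zeta}\eta)\,\sigma$.

*Item 1.* The variable $\sigma$ is bounded on bounded intervals. Since $\dot\zeta>0$ for $\zeta<1/w$, the variable $\zeta$ stays away from zero on them. Also $\dot\zeta\le-1$ when $\zeta\ge1$. So $f$ is bounded on bounded intervals, and solutions are global.

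Once $\zeta\le1$, we have $|f|\le3|\sigma|/\underline m\le w/2$. Hence $D^+|\eta|\le-1$ when $|\eta|\ge1$. This proves entry into $\Omega$ and invariance. If $d=0$, then $\sigma$ and $\eta$ decay exponentially and $1/\zeta$ is bounded, so $x-x_d$ decays exponentially.

*Item 2.* On the convex set $\Omega$,

$$
\|\partial_\eta f\|=\|A_\sigma\|\le w/2,\qquad
|\partial_\zeta f|=|f-A_\sigma\eta|\le w,\qquad
\|\partial_\sigma f\|\le\kappa/2 .
$$

Moreover $w\ge\kappa$, and $w$ is $\kappa$-Lipschitz in $\sigma$. With $w$ evaluated along the first solution, it follows that

$$
\begin{aligned}
D^+|\Delta\sigma|&\le-|\Delta\sigma|+|\Delta d|,\\
D^+|\Delta\zeta|&\le-|\Delta\zeta|+\kappa|\Delta\sigma|,\\
D^+|\Delta\eta|&\le w\big(-\tfrac12|\Delta\eta|+|\Delta\zeta|+2|\Delta\sigma|\big).
\end{aligned}
$$

If the second term in $\varrho$ attains the maximum, then $\kappa|\Delta\sigma|\le|\Delta\zeta|/2$. If the third does, then $|\Delta\zeta|+2|\Delta\sigma|\le3\kappa\varrho=|\Delta\eta|/4$. Since $w\ge2$, the inequality for $\varrho$ follows. Finally $|\Delta q|\le|\Delta\eta|+|\Delta\zeta|\le14\kappa\varrho$, and Young's convolution inequality gives the gain.

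*Item 3.* Let $W$ be compactly supported with $\|\nabla^2W\|\le1/(56\kappa)$. Regard $d-\nabla W(q)$ as a bounded force. Items 1 and 2 give $D^+\varrho\le-\varrho/4$ after a finite time, for any two solutions with the same $d$. Comparing a solution with its shift by one period shows that it converges to a periodic solution, which is common to all solutions. Since $\sigma$ and $1/\zeta$ are bounded, the convergence also holds in $(q,p,\zeta)$. ∎

## 4. Case of study: 3 DOF SCARA robot

Consider the robot used in Reyes-Báez et al. (2016), with masses $m_i>0$ and lengths $l_i>0$. Its inertia matrix has a constant, decoupled entry for the prismatic joint. The block of the revolute joints is

$$
\begin{bmatrix}a_1+2a_2\cos q_2&a_3+a_2\cos q_2\\ a_3+a_2\cos q_2&a_3\end{bmatrix},
$$

where $a_1=(m_2+m_3)l_1^2+m_3l_2^2$, $a_2=m_3l_1l_2$ and $a_3=m_3l_2^2$. Its determinant is $m_3l_1^2l_2^2(m_2+m_3\sin^2q_2)$, so (2) holds. We have

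$$
\frac{\partial M_{11}}{\partial q_2}-\frac{\partial M_{21}}{\partial q_1}=-2a_2\sin q_2\not\equiv0 .
$$

By Theorem 1, no static feedback makes this robot non-expanding, gives it finite incremental gain, or makes it entrain robustly.

The coefficients of $\theta$ depend only on $q_2$, and the coefficient of $\mathrm dq_1$ is

$$
-N_{21}\frac{\partial M_{11}}{\partial q_2}-N_{22}\frac{\partial M_{21}}{\partial q_2}
=\frac{\big((m_2+m_3)l_1^2-m_3l_2^2\big)\sin q_2}{l_1l_2\,(m_2+m_3\sin^2q_2)} .
$$

Suppose that $(m_2+m_3)l_1^2\ne m_3l_2^2$, which is always true if $l_1\ge l_2$. This coefficient is then analytic and nonconstant, so $\theta$ is closed on no ball. By Theorem 2, every periodic static controller admits exponentially unstable forced oscillations with positions in an arbitrarily small neighborhood of any pose. This includes computed-torque, Slotine–Li and sliding-manifold controllers for periodic references, whatever their constant gains. In contrast, the controller (13) makes the same robot entrain robustly.

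## 5. Conclusions

For fully-actuated mechanical pH systems on $\mathbb R^n$ with bounded, uniformly positive definite inertia, the matrix $S$ decides what smooth, globally defined static feedback can achieve against arbitrary forces. If it vanishes, the closed loop can be made linear, contracting and incrementally passive. If it does not, contraction in a force-independent metric, finite incremental gain and robust entrainment are all impossible, and generically periodic feedback cannot achieve entrainment at all. For such systems, no static redesign can turn contraction of a virtual system into contraction of the actual one under all forces. For references with bounded position and velocity, a sliding manifold with one dynamic gain achieves this on a globally absorbing set.
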